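# Exact Asymptotics of Thompson Sampling and of the Optimal Regret in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for Bayesian optimization give at best the order of growth. We determine the leading constants. Let the mean reward be a random $C^2$ function on $[0,1]^d$, observed in Gaussian noise of variance $\sigma^2$, and let $r$ be the dimension of the face containing its maximizer. For a class of nonparametric priors that includes the squared exponential and Matérn ($\nu>2$) processes, the smallest possible Bayesian regret over $T$ steps is $(\mathbb E[r]+o(1))\sigma\sqrt T$. For a larger class of priors, the regret of Thompson sampling divided by $\sigma\sqrt T$ converges to a nondegenerate law that depends only on $r$. Its mean lies between $\sqrt{3/2}\,r$ and $\sqrt2\,r$, so Thompson sampling is not asymptotically Bayes optimal. Among policies that do not know the horizon, however, its constant is optimal to leading order in $r$.

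## 1 Introduction

In Bayesian optimization, an agent plays points of a continuous action set and receives noisy values of an unknown function drawn from a prior. Actions near the apparent optimum cost little, but they also reveal little about where the optimum lies. Thompson sampling [1] handles this conflict by playing the maximizer of a function drawn from the posterior. For Gaussian process priors, Russo and Van Roy [2] bounded its Bayesian regret through the information gain of [3]. Building on [4], Takeno and Iwazaki [5] obtained a high-probability bound of $\tilde O(\sqrt T)$ for the squared exponential kernel and for Matérn kernels with $\nu>2$. Scarlett [6] proved a lower bound of order $\sqrt T$ for all policies in dimension one.

Kalkanlı and Özgür [7] asked whether Thompson sampling eventually discovers the optimal action. For countably many actions, they showed by a martingale argument that it does whenever its Bayesian regret is sublinear. Finer results are known for finitely many arms. Lai [8] found the exact asymptotics of the optimal Bayesian regret, diffusion limits appear in [9, 10], and Han [11] found the limit law of the arm counts, including the case of tied arms. In linear models, exact asymptotics are known for LinUCB on the ball [12], and for Thompson sampling with random finite action sets when the horizon is proportional to the dimension [13].

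In this paper, we ask three questions about a continuum of actions and a general, possibly infinite-dimensional, prior. According to what law does Thompson sampling approach the optimum? How much regret does it pay? How much must any policy pay? We show that the answers are universal: the kernel, the length scale and the curvature of the reward at its maximum enter the leading term of the regret only through the dimension $r$. To our knowledge, no limit law or exact regret constant was known for a nonparametric prior, either for Thompson sampling or for the optimal policy.

## 2 Problem Setup

### 2.1 The Continuum-Armed Bandit Problem

The action set is $\mathcal A=[0,1]^d$. The mean reward $f$ is a random element of $C^2(\mathcal A)$, and $\|f\|$ is the largest of the supremum norms of $f$, its gradient and its Hessian. At step $t$ the agent plays $A_t$ and observes
$$Y_t=f(A_t)+\sigma W_t,$$
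where $\sigma>0$ and the $W_t$ are independent standard normal variables, independent of $f$. A policy draws $A_t$ from a distribution determined by $\mathcal H_{t-1}$, the $\sigma$-field of earlier actions and rewards. We write
$$f^*=\max f,\qquad \Delta(x)=f^*-f(x),\qquad \Delta_t=\Delta(A_t),\qquad R_T=\sum_{t\le T}\Delta_t .$$

We call the prior **regular** if the following hold.

- **(R1)** All moments of $\|f\|$ are finite, and $f$ has a unique maximizer $A^*$ almost surely (a.s.).
- **(R2)** The vector $\nabla f(x)$ has a density bounded by a constant independent of $x$.
- **(R3)** We can write $f=\Phi_\zeta(\xi)$ measurably, where $\zeta$ takes values in a Polish space and $\xi$ has a conditional density given $\zeta$ on an open subset of some $\mathbb R^n$. Each $\Phi_\zeta$ is a $C^1$ map into $C^2(\mathcal A)$. For every $x$, the derivative of $(f(x),\nabla f(x))$ with respect to $\xi$ has rank $1+d$ everywhere.

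We call the prior **rich** if there is a dense subspace $\mathcal V$ of $C^2(\mathcal A)$ with the following property. For any linearly independent $\phi_1,\dots,\phi_n\in\mathcal V$, we can write $f=g_\zeta+\sum_j\xi_j\phi_j$, where $\xi$ has a continuous conditional density given $\zeta$.

Richness implies (R3), on choosing the $\phi_j$ close to $1,x_1,\dots,x_d$. It also implies uniqueness of the maximizer. Indeed, for $\phi\in\mathcal V$ the convex function $s\mapsto\max(f+s\phi)$ is a.s. differentiable at $0$, so $\phi$ is constant on the set of maximizers. Countably many such $\phi$ separate points.

The following priors are regular and rich.

- Stationary Gaussian processes with $C^2$ paths and a positive continuous spectral density, such as the squared exponential and Matérn ($\nu>2$) processes. Here $\mathcal V$ is the Cameron–Martin space, which contains the band-limited Schwartz functions.
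- Series $\sum_j\xi_j\phi_j$, where the $\phi_j$ are linearly independent, have dense span and satisfy $\sum_j\|\phi_j\|<\infty$, and the $\xi_j$ are i.i.d. with a bounded continuous density and all moments finite.

Finite-dimensional models, linear or not, can be regular but are not rich.

Let $F$ be the relatively open face of $\mathcal A$ that contains $A^*$, and let $r=r(f)$ be its dimension. Thus $r=d$ for an interior maximum. For $x\in\mathbb R^d$, let $x_F$ collect the coordinates that are free on $F$, and let $x_\perp$ collect the others. The matrix $H=-\nabla_F^2f(A^*)$ is a.s. positive definite (Lemma 5). We standardize the actions by
$$u_t=\sigma^{-1/2}H^{1/2}(A_t-A^*)_F\in\mathbb R^r .$$
The averages over the first $t$ steps are denoted by $\bar A_t$, $\bar Y_t$ and $\bar u_t$.

### 2.2 Thompson Sampling

Thompson sampling draws $f_t$ from the law of $f$ given $\mathcal H_{t-1}$ and plays its maximizer. Given $\mathcal H_{t-1}$, the functions $f$ and $f_t$ are therefore independent and identically distributed. As in [7], we combine this fact with martingale convergence.

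**Theorem 4.6.8 of [14].** *If $\mathbb E|X|<\infty$, then $\mathbb E[X\mid\mathcal H_t]\to\mathbb E[X\mid\mathcal H_\infty]$ a.s. and in $L^1$.*

In particular, every $\mathcal H_\infty$-measurable quantity has a consistent sequence of $\mathcal H_t$-measurable estimators.

### 2.3 The Limit Process

Fix $r\ge1$ and index $\mathbb R^{1+r}$ by $0,\dots,r$. For a matrix $J\succ0$ and a vector $Z$, let $\nu_{J,Z}$ be the law of the last $r$ coordinates of $N(J^{-1}Z,J^{-1})$, and put
$$\Gamma(J,Z)=\int\binom1u\binom1u^{\!\top}\nu_{J,Z}(du)\succ0 .$$
With $B$ a standard Brownian motion, consider the equation
$$dJ=\Gamma(J,Z)\,ds,\qquad dZ=\Gamma(J,Z)^{1/2}dB,\qquad J_{00}(s)=s,\qquad s>0. \tag{1}$$
It describes continuous-time Thompson sampling for the reward $\alpha+\beta\cdot u-|u|^2/2$, with a flat prior on $(\alpha,\beta)$ and true value $(0,0)$.

Equation (1) is singular at $s=0$, so we replace the initial condition by a scaling condition. Let $D_s=\operatorname{diag}(s^{-1/2},s^{-1/4}I_r)$. We call a solution **tight** if the laws of $(D_sJ(s)D_s,\,D_sZ(s))$, $s>0$, form a tight family on
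$$\mathcal S=\{(J,Z):J\succ0,\ J_{00}=1\}.$$
For a tight solution, define
$$\mathcal R_r=\tfrac12\big(\operatorname{tr}J(1)-1\big),\qquad \bar U_r=(J_{0i}(1))_{1\le i\le r},\qquad c_r=\mathbb E[\mathcal R_r],$$
and let $U_r$ have conditional law $\nu_{J(1),Z(1)}$. For $r=0$ all these quantities are zero.

## 3 Main Results

Our first result describes the regret and the actions of Thompson sampling.

**Theorem 1.** *For each $r\ge1$, equation (1) has a tight solution, this solution is unique in law, and $\mathcal R_r$ has a density. Under Thompson sampling with any regular prior, the conditional law given $f$ of*
$$\Big(\frac{R_T}{\sigma\sqrt T},\ T^{1/4}u_{T+1},\ T^{1/4}\bar u_T\Big)$$
*converges weakly, in probability, to the law of $(\mathcal R_r,U_r,\bar U_r)$ with $r=r(f)$.*

We prove this theorem in Section 5.1. The regret remains random at its leading order even when $f$ is fixed. The main step is a Bernstein–von Mises theorem for $A^*$ (Lemma 9). It holds although the design is adaptive and has a random limit, and although the prior need not be Gaussian or finite-dimensional.

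The next theorem, proved in Section 5.2, gives the expected regret.

**Theorem 2.** *Under Thompson sampling with a regular prior, $\mathbb E[R_T\mid f]/(\sigma\sqrt T)\to c_{r(f)}$ in $L^1$. In particular,*
$$\mathbb E[R_T]=\big(\mathbb E[c_{r(f)}]+o(1)\big)\,\sigma\sqrt T .$$
*For every $r$,*
$$\sqrt{3/2}\;r\le c_r\le\sqrt2\;r,\qquad \mathbb E|U_r|^2=c_r,\qquad \mathbb E|\bar U_r|^2=\tfrac23c_r .$$

An observer who sees only the actions, as in [7], can thus estimate $A^*$ by $\bar A_T$ at rate $T^{-1/4}$. The proof shows that the limiting error of the center of the agent's posterior has second moment $c_r/2$. The observer's relative efficiency is therefore exactly $3/4$.

We now turn to arbitrary policies. Let $\mathrm{OPT}_T$ be the infimum of $\mathbb E[R_T]$ over all policies, which may depend on $T$.

**Theorem 3.** *If the prior is regular and rich, then*
$$\lim_{T\to\infty}\frac{\mathrm{OPT}_T}{\sigma\sqrt T}=\mathbb E[r], \tag{2}$$
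*and every policy that does not depend on $T$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\sigma\sqrt T}\ge\sqrt2\;\mathbb E\big[r-3\sqrt r\,\big]. \tag{3}$$
*The upper bound in (2) needs only regularity. Moreover, $c_r\ge\sqrt2\,(r-3\sqrt r)$ for every $r$.*

The proof is in Section 5.3. Equation (2) is the counterpart for Bayesian optimization of Lai's theorem [8].

**Corollary 4.** *Suppose the prior is regular and rich, and $\mathbb P(r\ge1)>0$. Then the ratio of the Bayesian regret of Thompson sampling to $\mathrm{OPT}_T$ converges to a number in $[\sqrt{3/2},\sqrt2]$.*

*Proof.* By Theorems 2 and 3, the limit is $\mathbb E[c_{r(f)}]/\mathbb E[r]$. ∎

The squared exponential and Matérn ($\nu>2$) priors have full support in $C^2(\mathcal A)$. They therefore have $\mathbb P(r=d)>0$, and the corollary applies to them. Since $c_r/r\to\sqrt2$, inequality (3) shows that for large $r$ the excess regret of Thompson sampling is, to leading order, the price of not knowing the horizon.

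## 4 Conclusion

We found the leading term of the optimal regret in smooth Bayesian optimization, and the limit law of the regret and actions of Thompson sampling. Both depend on the problem only through the noise level and the number of free coordinates at the optimum. All limits are taken for a fixed prior and dimension. We have characterized $c_r$ but have no closed form for it, and we have determined the best constant of a horizon-free policy only up to $O(\mathbb E\sqrt r)$.

## 5 Proofs

Dividing the rewards by $\sigma$, we assume $\sigma=1$. Statements about $r$-dimensional objects are read separately on each event $\{F=F_0\}$. We write $C$ for deterministic constants and $C_f$ for finite constants that depend on $f$. Let $\mathcal G_t$ be generated by $\zeta$, $\xi$ and $\mathcal H_t$.

We use Lenglart's inequality in the following form. If $a_{t,s}$ is determined by $\mathcal G_{s-1}$ and $A_s$, then $\sum_{s\le t}a_{t,s}^2=o_P(1)$ implies $\sum_{s\le t}a_{t,s}W_s=o_P(1)$, and likewise for $O_P(1)$.

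### 5.1 Proof of Theorem 1

Let $\mathcal O\subset C^2(\mathcal A)$ consist of the functions with a unique maximizer at which $H\succ0$ and every partial derivative in a non-free coordinate is nonzero. By the implicit function theorem, $\mathcal O$ is open and $F$ is locally constant on it. Also $\vartheta=(f^*,A^*_F)$ is a $C^1$ function of $f\in\mathcal O$, with derivative
$$h\mapsto\big(h(A^*),\,H^{-1}\nabla_Fh(A^*)\big). \tag{4}$$
For $f\in\mathcal O$, Taylor's formula and compactness give
$$|x-A^*|^2+|(x-A^*)_\perp|\le C_f\,\Delta(x)\qquad(x\in\mathcal A). \tag{5}$$

**Lemma 5.** *Almost surely $f\in\mathcal O$. There is a function $\zeta^+$ of $(\zeta,\xi)$ that determines $F$ and has the following property. Given $\zeta^+$, the vector $\vartheta$ has a density $q$, and $f=\Psi(\vartheta)$ for a Lipschitz map $\Psi:\{q>0\}\to\mathcal O$ that depends only on $\zeta^+$. Each $\Psi(\vartheta')$ is maximized in $F$, and its maximum value and free coordinates are $\vartheta'$.*

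*Proof.* Fix $\zeta$ and a face $F_0$. By (R3), the set
$$\{(\xi,x):x\in F_0,\ \nabla_{F_0}\Phi_\zeta(\xi)(x)=0\}$$
is a $C^1$ manifold of dimension $n$. The Hessian along $F_0$ is singular exactly at the critical points of its projection onto $\xi$. By Sard's theorem for $C^1$ maps between equal dimensions, the critical values form a null set. Requiring one more partial derivative to vanish gives a manifold of dimension $n-1$, whose projection is also null. Hence $f\in\mathcal O$ a.s.

By (4) and (R3), $\xi\mapsto\vartheta$ is a submersion on $\Phi_\zeta^{-1}(\mathcal O)$. So $\xi$ lies in a closed rational box inside this set on which $\xi\mapsto(\vartheta,\xi_I)$ is bi-Lipschitz, for some set $I$ of $n-1-r$ coordinates. Let $\zeta^+$ consist of $\zeta$, the first such pair (box, $I$) in a fixed enumeration, and $\xi_I$. Given $\zeta$ and the selected pair, $(\vartheta,\xi_I)$ has a density. Composing the inverse of the bi-Lipschitz map with $\Phi_\zeta$ gives $\Psi$. ∎

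We next prove a moment bound that supplies tightness and uniform integrability. Counting near-optimal cells is a familiar device in continuum-armed bandits; see [15].

**Lemma 6.** *For $1\le p<2$, we have $\sum_{t\le T}\mathbb E[\Delta_t^p]\le C_p\,T^{1-p/2}$.*

*Proof.* Write $\Delta_g=\max g-g$ and $G_t=\max\{\Delta_f(A_t),\Delta_{f_t}(A^*)\}$. For $M\ge1$ and $\eta>0$, let
$$E_t=\{\eta<G_t\le2\eta,\ \|f\|\le M,\ \|f_t\|\le M\}.$$
This event is empty unless $\eta<2M$, which we assume.

*The cells.* Put $\varepsilon=\eta/(8M)$, $c=1/(50d)$ and
$$w(s)=\max\{\varepsilon,\min(s,1-s,\sqrt\varepsilon)\}.$$
If $\|g\|\le M$ and $\Delta_g(x)\le3\eta$, then
$$w(x_i)\,|\partial_ig(x)|\le4\eta\qquad(i\le d). \tag{6}$$
When $w(x_i)=\varepsilon$, this follows from $|\partial_ig|\le M$. Otherwise both points $x\pm w(x_i)e_i$ lie in $\mathcal A$, and it follows from Taylor's formula.

Divide $[0,1]$ into intervals whose $ds/w(s)$-measures lie in $[c/4,c/2]$. Since $w$ is 1-Lipschitz, the interval containing $s$ has length between $cw(s)/8$ and $cw(s)$. Products of these intervals are called cells. A cell is *good for $g$* if $\|g\|\le M$ and it contains a point $x$ with $\Delta_g(x)\le2\eta$. For such an $x$, (6) gives
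$$|g(x')-g(x)|\le4dc\eta+Mdc^2\varepsilon/2\le\eta/10\quad\text{for all $x'$ in its cell}. \tag{7}$$
Thus (6) holds throughout a good cell. By (R2) and $\int_0^1w^{-2}\le5/\varepsilon$, the number $\mathcal N$ of cells that are good for $f$ satisfies
$$\mathbb E\mathcal N\le\int_{\mathcal A}\mathbb P\Big(|\partial_if(x)|\le\frac{4\eta}{w(x_i)}\ \forall i\Big)\prod_i\frac8{cw(x_i)}\,dx\le C\Big(\eta\int_0^1w^{-2}\Big)^d\le CM^d .$$

*The count.* Fix an integer $k\ge1$. Say that $g$ *misfits* at time $t$ if some cell good for $g$ was played at least $k$ times before $t$, and the average of $Y_s-g(A_s)$ over these plays exceeds $\eta/10$ in absolute value. Condition on $f$ and apply Markov's inequality to the exponential martingales of the noise in each good cell. This shows that $f$ misfits with probability at most $2e^{-k\eta^2/200}\,\mathbb E\mathcal N$. The same bound holds for $f_t$, since $f_t$ and $f$ have the same joint law with the history.

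On $E_t$, the cells of $A^*$ and $A_t$ are good for both $f$ and $f_t$. Suppose that both cells were played at least $k$ times and that neither function misfits. Then (7) gives $|f-f_t|\le0.4\eta$ at $A^*$ and at $A_t$. This contradicts
$$(f-f_t)(A^*)-(f-f_t)(A_t)=\Delta_f(A_t)+\Delta_{f_t}(A^*)>\eta .$$

At most $k\mathcal N$ steps $t$ have the property that $E_t$ occurs and the cell of $A_t$ has fewer than $k$ earlier plays. By exchangeability of $f$ and $f_t$, the corresponding event for the cell of $A^*$ has the same probability at each $t$. Hence
$$\sum_{t\le T}\mathbb P(E_t)\le CM^d\big(k+Te^{-k\eta^2/200}\big).$$

For $\lambda=2,4,8,\dots$ and $\delta>0$, take $\eta=\lambda/\sqrt T$, $M=\lambda^\delta$ and $k=\lceil400\eta^{-2}\log\lambda\rceil$. Since $\eta<2M$, we have $k\le CM^2\eta^{-2}\log\lambda$. Using (R1) to bound $\mathbb P(\|f\|>M)$, we obtain
$$\frac1T\sum_{t\le T}\mathbb P\big(\lambda<\sqrt T\,G_t\le2\lambda\big)\le C_\delta\,\lambda^{(d+3)\delta-2}.$$
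Choose $\delta$ with $p+(d+3)\delta<2$, multiply by $(2\lambda)^p$, and sum over $\lambda$. ∎

By (5) and Lemma 6,
$$\bar A_t-A^*=O_P(t^{-1/4}),\qquad \bar Y_t-f^*=O_P(t^{-1/2}). \tag{8}$$
So $A^*$, $f^*$ and $F$ are $\mathcal H_\infty$-measurable, up to null sets. Martingale convergence gives $\mathbb P(A_{t+1}\in F_0\mid\mathcal H_t)\to1_{\{F=F_0\}}$ for each face $F_0$, and hence $\mathbb P(A_t\in F)\to1$. Also $A_t\to A^*$ in probability, because $A_{t+1}-\bar A_t$ has the law of $A^*-\bar A_t$.

Put $\rho_s=\Delta_s-|u_s|^2/2$. By (5), $|u_s|^2+|\rho_s|\le C_f\Delta_s$. By the preceding paragraph, $\rho_s/\Delta_s\to0$ in probability, with $0/0=0$. Hölder's inequality and Lemma 6 now give
$$\begin{aligned}&\sum_{s\le t}|u_s|^2=O(t^{1/2}),&&\sum_{s\le t}|u_s|^3=O(t^{1/4}),\\&\sum_{s\le t}|\rho_s|=o(t^{1/2}),&&\sum_{s\le t}|u_s||\rho_s|=o(t^{1/4}),\end{aligned}\tag{9}$$
in expectation on each event $\{C_f\le K\}$, and hence in probability. On $\{r=0\}$ this already gives $R_T=o_P(\sqrt T)$.

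Define
$$p_s=\binom1{u_s},\quad J_t=\sum_{s\le t}p_sp_s^\top,\quad Z_t=\sum_{s\le t}p_sW_s,\quad \tilde J_t=D_tJ_tD_t,\quad \tilde Z_t=D_tZ_t .$$
Let $\gamma_t$ be the Gaussian law on the affine hull of $F$ under which the free coordinates are $A^*_F+H^{-1/2}u$, with $u\sim\nu_{J_t,Z_t}$. Objects involving the inverse of a singular matrix are defined arbitrarily.

The next lemma derives a Gaussian posterior from a locally quadratic likelihood, in the manner of Le Cam [16].

**Lemma 7.** *The quantities $\tilde J_t$, $\tilde J_t^{-1}$ and $\tilde Z_t$ are $O_P(1)$, with $\tilde J_t$ invertible with probability tending to one. Moreover,*
$$\|\mathbb P(A^*\in\cdot\mid\zeta^+,\mathcal H_t)-\gamma_t\|_{TV}=o_P(1).$$

*Proof.* The bounds on $\tilde J_t$ and $\tilde Z_t$ follow from (9). For $v=(\alpha,\beta)\in\mathbb R^{1+r}$, set
$$\vartheta_t(v)=\vartheta+D_t\big(\alpha+|\beta|^2/2,\ H^{-1/2}\beta\big).$$
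This is a bijection of $\mathbb R^{1+r}$ with constant Jacobian determinant.

Suppose $q(\vartheta_t(v))>0$, and let $h=\Psi(\vartheta_t(v))-f$. For fixed $(\zeta,\xi)$ and uniformly in $|v|\le K$, we have $\|h\|=O(t^{-1/4})$. Expanding $f+h$ at its own maximizer gives
$$h(A^*)=t^{-1/2}(\alpha+o(1)),\qquad \nabla_Fh(A^*)=t^{-1/4}(H^{1/2}\beta+o(1)).$$
Expanding $h$ at $A^*$ and using (5), we get
$$h_s:=h(A_s)=(v+o(1))^\top D_tp_s+O(t^{-1/4}\Delta_s).$$
If $q(\vartheta_t(v))=0$, define $h_s=v^\top D_tp_s$. Since $\sum_{s\le t}\Delta_s^2\le C_f\sum_{s\le t}\Delta_s^{3/2}=O_P(t^{1/4})$,
$$\sup_{|v|\le K}\sum_{s\le t}(h_s-v^\top D_tp_s)^2=o_P(1). \tag{10}$$

Let $\Pi_t$ be the posterior given $(\zeta^+,\mathcal H_t)$, written in the coordinate $v$. The action probabilities cancel in Bayes' formula, so its density is proportional to $Q_t\ell_t$, where
$$Q_t(v)=\frac{q(\vartheta_t(v))}{q(\vartheta)},\qquad \ell_t(v)=\exp\Big(\sum_sh_sW_s-\tfrac12\sum_sh_s^2\Big).$$
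Put $g_t(v)=\exp(v^\top\tilde Z_t-v^\top\tilde J_tv/2)$. We claim that
$$\int_{|v|\le K}|Q_t\ell_t-g_t|\,dv=o_P(1)\quad\text{for every }K. \tag{11}$$

For fixed $v'$, continuity of translations in $L^1$ gives
$$\mathbb E\Big|\frac{q(\vartheta+D_tv')}{q(\vartheta)}-1\Big|\le\mathbb E\|q(\cdot+D_tv')-q\|_{L^1}\to0 .$$
Integrating over balls and changing variables, we find $\int_{|v|\le K}|Q_t-1|=o_P(1)$. Since $Q_t$ is $\mathcal G_0$-measurable and $\mathbb E[\ell_t(v)\mid\mathcal G_0]=1$, also $\int_{|v|\le K}|Q_t-1|\ell_t=o_P(1)$.

Next, (10) gives $\ell_t(v)-g_t(v)=o_P(1)$ for each $v$. Consider the event that $\sum_sh_s^2$ and $v^\top\tilde J_tv$ are at most $K'$ for all $|v|\le K$. Its probability is close to one when $K'$ and $t$ are large. Restricted to this event, $\ell_t(v)$ and $g_t(v)$ have second moments at most $e^{K'}$, by the exponential martingale. Their difference therefore tends to zero in $L^1$ on this event, boundedly in $v$. This proves (11).

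A posterior draw of $\vartheta$ has the same joint law with the data as $\vartheta$ itself, so it also satisfies (8). Consequently
$$\lim_{K\to\infty}\limsup_{t\to\infty}\mathbb E\,\Pi_t(|v|>K)=0. \tag{12}$$

Let $(J,Z)$ be a subsequential limit in law of $(\tilde J_t,\tilde Z_t)$, and let $g$ be the corresponding limit of $g_t$. For $K<K'$, (11) shows that along this subsequence
$$\limsup_t\mathbb E\,\Pi_t(|v|\le K)\le\mathbb E\Big[\int_{|v|\le K}g\Big/\int_{|v|\le K'}g\Big].$$
If $J$ is singular, then $\int g=\infty$. Letting $K'\to\infty$ and then $K\to\infty$, we conclude from (12) that $J\succ0$ a.s. This proves the assertion about $\tilde J_t^{-1}$.

Both $\Pi_t$ and $N(\tilde J_t^{-1}\tilde Z_t,\tilde J_t^{-1})$ thus have little mass outside large balls. By (11), their total variation distance is $o_P(1)$. Taking the marginal of $\beta$ finishes the proof. ∎

To remove the conditioning on $\zeta^+$, we show that the agent learns the curvature. Its information about $H$ grows only logarithmically, but this is enough.

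**Lemma 8.** *The matrix $H$ is $\mathcal H_\infty$-measurable, up to null sets.*

*Proof.* Assume $r\ge1$ and put $v_t=t^{1/4}(A_{t+1}-A^*)_F$. On symmetric $r\times r$ matrices, define the uniformly bounded, positive semidefinite operators
$$\mathsf K_t(Q)=e^{-|v_t|^2}(v_t^\top Qv_t)\,v_tv_t^\top,$$
and let $\kappa_t=\lambda_{\min}(\mathbb E[\mathsf K_t\mid\mathcal G_t])$.

Given $\mathcal G_t$, the action $A_{t+1}$ has law $\mathbb P(A^*\in\cdot\mid\mathcal H_t)$. By Lemma 7, this is within $o_P(1)$ in total variation of the Gaussian mixture $\mathbb E[\gamma_t\mid\mathcal H_t]$. In the coordinate $t^{1/4}(x-\bar A_t)_F$, the mean, covariance and inverse covariance of $\gamma_t$ are $O_P(1)$.

Now use Markov's inequality, (8) and the $\mathcal H_\infty$-measurability of $F$. With probability arbitrarily close to one for large $t$, at least half of the mixture weight is on Gaussians along $F$ whose parameters, in the coordinate $v_t$, lie in a fixed compact nondegenerate family. On such a family, the integral of $e^{-|v|^2}(v^\top Qv)^2$ is bounded below by a positive multiple of $|Q|^2$. Hence
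$$\lim_{c\downarrow0}\limsup_{t\to\infty}\mathbb P(\kappa_t<c)=0 .$$

Let $\bar{\mathsf K}_T=(\log T)^{-1}\sum_{t\le T}\mathsf K_t/t$. Orthogonality of martingale differences gives
$$\lambda_{\min}(\bar{\mathsf K}_T)\ge\frac1{\log T}\sum_{t\le T}\frac{\kappa_t}t-o_P(1).$$
Markov's inequality, applied to the total weight of the steps with $\kappa_t<c$, shows that this is bounded away from zero in probability.

The matrix
$$B_T=\frac2{\log T}\sum_{t\le T}t^{-1/2}e^{-|v_t|^2}(f^*-Y_{t+1})\,v_tv_t^\top$$
and the operator $\bar{\mathsf K}_T$ are $\mathcal H_\infty$-measurable. Substitute
$$f^*-Y_{t+1}=\tfrac12t^{-1/2}v_t^\top Hv_t+\rho_{t+1}-W_{t+1}.$$
The first term contributes $\bar{\mathsf K}_T(H)$. The second contributes $o_P(1)$, by (9) summed over dyadic blocks. The third has variance $O(1/\log T)$. Therefore $\bar{\mathsf K}_T^{-1}(B_T)\to H$ in probability. ∎

We may now fix $\mathcal H_t$-measurable estimators $\hat F_t$ and $\hat H_t\succ0$ such that $\mathbb P(\hat F_t=F)\to1$ and $\hat H_t\to H$ in probability.

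**Lemma 9.** *There are $\mathcal H_t$-measurable Gaussian laws $\hat\gamma_t$ along $\hat F_t$ whose means and covariances differ from those of $\gamma_t$ by $o_P(t^{-1/4})$ and $o_P(t^{-1/2})$, respectively. Both $\gamma_t$ and $\hat\gamma_t$ are within $o_P(1)$ of $\mathbb P(A^*\in\cdot\mid\mathcal H_t)$ in total variation. Consequently*
$$\|\mathbb P(u_{t+1}\in\cdot\mid\mathcal G_t)-\nu_{J_t,Z_t}\|_{TV}=o_P(1). \tag{13}$$

*Proof.* Put $x_s=(A_s-\bar A_t)_F$ and $S=\sum_{s\le t}x_sx_s^\top$. Lemma 7 gives $S=O_P(t^{1/2})$ and $S^{-1}=O_P(t^{-1/2})$. By block inversion, $\gamma_t$ has covariance $(HSH)^{-1}$ and mean $A^*_F+H^{-1}S^{-1}\sum_sx_sW_s$.

Substitute $W_s=Y_s-f^*+|u_s|^2/2+\rho_s$ and use $\sum_sx_s=0$. The unknowns $f^*$ and $A^*$ cancel, except inside $\rho_s$, and the mean becomes
$$(\bar A_t)_F+H^{-1}S^{-1}\sum_{s\le t}x_s\Big(Y_s+\tfrac12x_s^\top Hx_s+\rho_s\Big).$$
The second summand is $O_P(t^{-1/4})$, by Lemma 7 and (8). Also, by (8) and (9),
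$$\sum_s|x_s||\rho_s|=o_P(t^{1/4}),\qquad \sum_s|x_s|^3=O_P(t^{1/4}).$$
Define $\hat\gamma_t$ by deleting $\rho_s$ and replacing $(F,H)$ by $(\hat F_t,\hat H_t)$ in the mean and covariance. The claimed bounds on the parameters follow, and they imply $\|\hat\gamma_t-\gamma_t\|_{TV}=o_P(1)$.

Since $\hat\gamma_t$ is $\mathcal H_t$-measurable, Jensen's inequality and Lemma 7 give
$$\mathbb E\|\mathbb P(A^*\in\cdot\mid\mathcal H_t)-\hat\gamma_t\|_{TV}\le\mathbb E\|\mathbb P(A^*\in\cdot\mid\zeta^+,\mathcal H_t)-\hat\gamma_t\|_{TV}\to0 .$$
Given $\mathcal G_t$, the action $A_{t+1}$ is drawn from $\mathbb P(A^*\in\cdot\mid\mathcal H_t)$. This gives (13). ∎

For uniqueness we pass to logarithmic time and use two classical results, as Han [11] does for finitely many tied arms. Both concern a Stratonovich equation $dX=V_0\,d\tau+\sum_{j\ge1}V_j\circ dB_j$ with smooth vector fields on an open set, killed when it leaves every compact subset.

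**Hörmander's theorem, in the form of [17].** *Suppose that the fields $V_j$, $j\ge1$, and their iterated brackets with $V_0,V_1,\dots$ span the tangent space everywhere. Then for $\tau>0$ the transition kernel $P_\tau$ has a density that is smooth in both space variables.*

**The support theorem [18].** *On a bounded time interval, the diffusion stays with positive probability in any uniform neighborhood of a solution of $\dot x=V_0+\sum_ja_j(\tau)V_j$ that has the same starting point and piecewise smooth controls $a_j$.*

The second statement extends from bounded coefficients to our setting by modifying the fields outside a compact neighborhood of the path.

**Lemma 10.** *Equation (1) has at most one tight solution in law. For such a solution, $X(\tau)=(D_sJ(s)D_s,D_sZ(s))$ with $s=e^\tau$ is stationary and has a density.*

*Proof.* The identity $\Gamma(D_sJD_s,D_sZ)=sD_s\Gamma(J,Z)D_s$ shows that $X$ is a time-homogeneous diffusion on $\mathcal S$ with smooth coefficients. Use coordinates $(y,L,w,b)$ on $\mathcal S$ defined by
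$$J=\begin{pmatrix}1&y^\top\\y&L+yy^\top\end{pmatrix},\qquad Z=\binom{w}{wy+Lb},\qquad L\succ0 .$$
Then $\nu_{J,Z}=N(b,L^{-1})$, and
$$\dot y=b-\tfrac34y,\qquad \dot L=(b-y)(b-y)^\top+L^{-1}-\tfrac12L. \tag{14}$$

Since $\Gamma\succ0$, the fields $\partial_w$ and $\partial_{b_i}$ are smooth linear combinations of the noise fields, and conversely. Modulo these directions, $[\partial_{b_j},[\partial_{b_i},V_0]]$ is the $L$-direction $e_ie_j^\top+e_je_i^\top$. Modulo the $L$-directions as well, $[\partial_{b_i},V_0]=\partial_{y_i}$. Hörmander's theorem therefore applies.

Let $x_0=(0,\sqrt2I,0,0)$. By continuity of the transition density, there are a time $\tau_0$, an open neighborhood $\mathcal U$ of $x_0$ and a nonzero measure $\mathfrak m$ such that $P_{\tau_0}(x,\cdot)\ge\mathfrak m$ for $x\in\mathcal U$.

The controls can move $(w,b)$ along any path. Move it linearly to zero in unit time and then hold it there. By (14), $y\to0$ exponentially. Each extreme eigenvalue $\lambda$ of $L$ satisfies, almost everywhere,
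$$0\le\dot\lambda-(1/\lambda-\lambda/2)\le|b-y|^2 .$$
So the controlled path stays in $\mathcal S$ and tends to $x_0$, uniformly over starting points in a compact set $\mathcal K$. The support theorem gives a common time $\tau$ with $P_\tau(x,\mathcal U)>0$ for all $x\in\mathcal K$. This function of $x$ is lower semicontinuous by Fatou's lemma, so its minimum on $\mathcal K$ is positive. Thus there are $\tau_{\mathcal K},\varepsilon_{\mathcal K}>0$ with
$$P_{\tau_{\mathcal K}}(x,\cdot)\ge\varepsilon_{\mathcal K}\mathfrak m\qquad(x\in\mathcal K). \tag{15}$$

Let $\mu_\tau$ and $\mu'_\tau$ be the marginals of $X$ for two tight solutions. The mass $\delta(\tau)$ of $(\mu_\tau-\mu'_\tau)_+$ is nonincreasing in $\tau$. Suppose that $\delta(\tau_1)=\delta>0$, and choose $\mathcal K$ to have mass at least $1-\delta/2$ under all the marginals. For $\tau\le\tau_1$, the positive and negative parts of $\mu_\tau-\mu'_\tau$ each give $\mathcal K$ mass at least $\delta/2$. By (15),
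$$\delta(\tau+\tau_{\mathcal K})\le\delta(\tau)-\tfrac12\delta\,\varepsilon_{\mathcal K}\mathfrak m(\mathcal S).$$
Iterating from a sufficiently negative time contradicts $\delta(\tau)\le1$.

The marginals therefore agree, and smoothness of the coefficients gives uniqueness in law. Time shifts of $X$ also come from tight solutions, so $X$ is stationary. Its marginal has a density because $P_\tau$ does. ∎

We return to the proof of Theorem 1. Fix $r\ge1$ and a sequence of horizons $T\to\infty$. Take any events $E_T$ determined by $f$, with
$$E_T\subset\{r(f)=r,\ C_f\le K\},\qquad \inf_T\mathbb P(E_T)>0,$$
and work under $\mathbb P(\cdot\mid E_T)$. This preserves all the $o_P$ and $O_P$ statements above, the expectation bounds (9), and conditional laws given $\mathcal G_t$. Set
$$J^T(s)=D_TJ_{\lfloor sT\rfloor}D_T,\qquad Z^T(s)=D_TZ_{\lfloor sT\rfloor}.$$
By (9), for each $s$,
$$\mathbb E\Big[\frac1T\sum_{t\le sT}|T^{1/4}u_t|^3\Big]\le C_s. \tag{16}$$

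By Hölder's inequality and (16), the processes $J^T$ are tight with continuous limits. If each action is revealed before its noise, $Z^T$ is a martingale with predictable bracket $J^T$. Square-integrable martingales started at zero are tight whenever their brackets are tight with continuous limits [19, Theorem VI.4.13]. The jumps of $Z^T$ vanish by (16). Burkholder's inequality and (16) bound $Z^T(s)$ in $L^3$ and $J^T(s)$ in $L^{3/2}$. Hence, in every subsequential limit $(J,Z)$, the process $Z$ is a continuous martingale with bracket $J$.

By Lemma 7, $J(s)\succ0$ for $s>0$. The rescaled marginal at time $s$ is a limit of $(\tilde J_{\lfloor sT\rfloor},\tilde Z_{\lfloor sT\rfloor})$, so these marginals form a tight family on $\mathcal S$.

For bounded continuous $\psi$, orthogonality of martingale differences and (13) give
$$\frac1T\sum_{t\le sT}\psi(T^{1/4}u_t)=\int_0^s\nu_{J^T(a),Z^T(a)}(\psi)\,da+o_P(1).$$
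The right side converges jointly with $(J^T,Z^T)$ to $\int_0^s\nu_{J(a),Z(a)}(\psi)\,da$. Apply this to $\binom1u\binom1u^\top$ multiplied by continuous cutoffs increasing to one. The truncation error is uniformly small by (16), so $J(s)=\int_0^s\Gamma(J,Z)\,da$. Thus $(J,Z)$ is a tight solution of (1).

Such a solution exists for every $r$, because the squared exponential prior on $[0,1]^r$ has an interior maximum with positive probability. By Lemma 10, the limit law depends neither on the subsequence nor on the events $E_T$, and $\mathcal R_r$ has a density.

By (9), $R_T/\sqrt T=(\operatorname{tr}\tilde J_T-1)/2+o_P(1)$. The vector $T^{1/4}\bar u_T$ is the off-diagonal block of $\tilde J_T$, and (13) gives the conditional law of $T^{1/4}u_{T+1}$. So the triple in Theorem 1 converges to $(\mathcal R_r,U_r,\bar U_r)$ under $\mathbb P(\cdot\mid E_T)$.

Finally, suppose the conditional expectation given $f$ of a bounded continuous function of the triple did not converge in probability. Along a subsequence, it would deviate from its limit by a fixed amount and with a fixed sign on events of the above form. This contradicts what we have just proved. ∎

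### 5.2 Proof of Theorem 2

By Lemma 6 and Jensen's inequality, $R_T/\sqrt T$ is bounded in $L^{3/2}$. Truncation and Theorem 1 give the $L^1$ convergence.

Fix $r\ge1$ and write $\nu_{J(s),Z(s)}=N(b(s),\Lambda(s)^{-1})$. Here $\Lambda(s)$ is the Schur complement of $J_{00}(s)$ in $J(s)$. With $\bar b(s)=s^{-1}\int_0^sb$, equation (1) gives
$$\Lambda'=(b-\bar b)(b-\bar b)^\top+\Lambda^{-1}\succeq\Lambda^{-1}.$$
The smallest eigenvalue of $\Lambda$ thus satisfies $\lambda'\ge1/\lambda$ almost everywhere. Therefore $\Lambda(s)\succeq\sqrt{2s}\,I$, and
$$m:=\mathbb E\operatorname{tr}\Lambda(1)^{-1}\le r/\sqrt2. \tag{17}$$

We claim that, for $0<s\le1$,
$$b(1)\sim N(0,\Lambda(1)^{-1})\quad\text{conditionally on }\Lambda(1)\text{ and }b(s)-b(1). \tag{18}$$
To see this, take a regular prior with $\mathbb P(r(f)=r)>0$. Write $\nu_{J_t,Z_t}=N(b_t,\Lambda_t^{-1})$, and let $\hat a_t$ be the mean of $\hat\gamma_t$. For $t=\lfloor sT\rfloor$ and $t=T$, Lemma 9 gives
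$$b_t=\hat H_T^{1/2}(\hat a_t-A^*)_F+o_P(T^{-1/4}).$$
Hence $T^{1/4}(b_{\lfloor sT\rfloor}-b_T)$ is within $o_P(1)$ of an $\mathcal H_T$-measurable variable. So are $T^{-1/2}\Lambda_T$ and $1_{\{r(f)=r\}}$. Given $\mathcal H_T$, the law of $A^*$ is within $o_P(1)$ of $\hat\gamma_T$. Passing to the limit proves (18).

By (18) and the stationarity in Lemma 10,
$$\mathbb E\operatorname{tr}\Lambda(t)^{-1}=\mathbb E[b(s)\cdot b(t)]=m/\sqrt t\qquad(0<s\le t).$$
It follows that
$$c_r=\frac12\int_0^1\mathbb E\big[|b|^2+\operatorname{tr}\Lambda^{-1}\big]\,ds=2m,\qquad \mathbb E|U_r|^2=2m,$$
$$\mathbb E|\bar U_r|^2=\mathbb E\Big|\int_0^1b\,ds\Big|^2=\frac{4m}3 .$$
Since $\operatorname{tr}\Lambda(1)=2\mathcal R_r-|\bar U_r|^2$, its mean is $8m/3$. By the Cauchy–Schwarz inequality,
$$r^2\le\mathbb E\operatorname{tr}\Lambda(1)\cdot\mathbb E\operatorname{tr}\Lambda(1)^{-1}=\tfrac83m^2=\tfrac23c_r^2 .$$
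Together with (17), this gives $\sqrt{3/2}\,r\le c_r\le\sqrt2\,r$. ∎

### 5.3 Proof of Theorem 3

**The upper bound.** We run Thompson sampling briefly and then take one finite-difference step of Kiefer–Wolfowitz type [20]. Fix $\varepsilon\in(0,1/2)$ and $K>0$.

1. Run Thompson sampling for $\lfloor\varepsilon T\rfloor$ steps. Compute $\hat F$, its dimension $\hat r$, and $\hat H$. Let $\hat a$ be a uniformly chosen action from these steps. If $\hat r=0$, play $\hat a$ until the end.
2. Let $a(z)=\hat a+T^{-1/4}\hat H^{-1/2}z$, with the displacement taken along $\hat F$, and let $\lambda=\sqrt{\hat r/\varepsilon}$. For each $i\le\hat r$, play each of $a(\pm\lambda e_i)$ exactly $\lfloor\varepsilon T/(2\hat r)\rfloor$ times. From the average rewards, form $G_i=\sqrt T(\bar Y_i^+-\bar Y_i^-)/(2\lambda)$.
3. Play $a(G)$ in all remaining steps.

If a prescribed displacement $x$ has $|x|>KT^{-1/4}$, or one of $\hat a\pm x$ lies outside $\mathcal A$, the policy *aborts* and plays $\hat a$ until the end.

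By Lemma 6, $X_T=\sqrt T\Delta(\hat a)$ is bounded in $L^{3/2}$ and has mean at most $C/\sqrt\varepsilon$. Also $\mathbb P(\hat a\in F=\hat F)\to1$, and $v=T^{1/4}H^{1/2}(\hat a-A^*)_F$ is $O_P(1)$. Uniformly for bounded $z$,
$$\sqrt T\,\Delta(a(z))=\tfrac12|v+z|^2+o_P(1).$$
Therefore $G=-v+N+o_P(1)$, where the normalized noise $N$ is a standard normal vector in $\mathbb R^{\hat r}$ given $f$ and the first phase. In particular, the probability of aborting vanishes as $T\to\infty$ and then $K\to\infty$.

The regret after the first phase, divided by $\sqrt T$, is at most
$$\varepsilon X_T+\tfrac12\hat r+\tfrac12|N|^2+X_T1_{\{\text{abort}\}}+o_P(1).$$
This normalized regret is also at most $2X_T+K^2\|f\|$, because
$$\Delta(\hat a+x)+\Delta(\hat a-x)\le2\Delta(\hat a)+\|f\||x|^2 .$$
It is thus uniformly integrable, and the $o_P(1)$ term may be dropped when taking expectations. The first phase costs at most $C\sqrt{\varepsilon T}$. Letting $T\to\infty$, $K\to\infty$ and $\varepsilon\to0$ in turn gives $\limsup_T\mathrm{OPT}_T/\sqrt T\le\mathbb E[r]$.

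**The lower bounds.** We first find perturbations of $f$ for which no action buys information more cheaply than the actions next to $A^*$. Fix $\varepsilon\in(0,1/2)$.

**Lemma 11.** *Every $f_0\in\mathcal O$ with $r\ge1$ has an open neighborhood $\mathcal U\subset\mathcal O$, on which $F$ is constant, with the following property. There are functions $\phi:\mathcal A\to(0,1]$ and $\chi:\mathcal A\to\mathbb R^r$, with $|\chi|\le1$, such that $\phi,\phi\chi_1,\dots,\phi\chi_r$ are linearly independent elements of $\mathcal V$. For every $f\in\mathcal U$, with $z=\chi(A^*)$:*

*(a) $\Delta(x)\ge\frac12|\chi(x)-z|^2$ for all $x\in\mathcal A$;*

*(b) the derivative of $z$ along $(\phi,\phi\chi_1,\dots,\phi\chi_r)$ is within $\varepsilon$ of $(0,I_r)$ in operator norm.*

*Proof.* Let $a_0$ and $H_0$ belong to $f_0$. By Taylor's formula, there are a small ball $\mathcal B$ around $a_0$ and $c>0$ such that, for $f$ near $f_0$ and $x\in\mathcal B\cap\mathcal A$,
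$$\Delta(x)\ge\tfrac12(1-\varepsilon/4)|H_0^{1/2}(x-A^*)_F|^2+c|(x-A^*)_\perp|. \tag{19}$$
Let $\chi^0(x)$ be $(1-\varepsilon/2)H_0^{1/2}(x-a_0)_F$ multiplied by a smooth cutoff with values in $[0,1]$. The cutoff is supported in $\mathcal B$ and equals one on a smaller open ball $\mathcal B'$ around $a_0$. For small $\mathcal B$, we have $\sup|\chi^0|<1$.

We check (a) and (b) for all $(f,\phi,\chi)$ sufficiently close to $(f_0,1,\chi^0)$ in $C^2$. On $\mathcal B'$,
$$|\chi(x)-z|\le(1-\varepsilon/2)|H_0^{1/2}(x-A^*)_F|+\delta|x-A^*|,$$
where $\delta$ can be made arbitrarily small. So (19) gives (a) there. On the compact set $\mathcal A\setminus\mathcal B'$, inequality (a) is strict at $(f_0,\chi^0)$ and persists nearby.

By (4), the derivative in (b) is continuous in $(f,\phi,\chi)$. At $(f_0,1,\chi^0)$ it equals $(0,(1-\varepsilon/2)^2I_r)$, so (b) holds nearby. Linear independence also persists. Since $\mathcal V$ is dense, we can choose $\phi<1$ and $\phi\chi_i$ in $\mathcal V$ with $(\phi,\chi)$ as close to $(1,\chi^0)$ as required. ∎

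The next lemma is a van Trees inequality [21] with data-dependent directions. The underlying trade-off between regret and estimation error is used in [22, 23] to obtain lower bounds of order $\sqrt T$.

**Lemma 12.** *In the setting of Lemma 11, let $f=g+\xi_0\phi+\sum_i\xi_i\phi\chi_i$ with $g$ fixed. Suppose that $\xi$ has density $q=\kappa^2$, where $\kappa$ is smooth and compactly supported in $\{\xi:f\in\mathcal U\}$. For any policy, put $\mu_t=\mathbb E[z\mid\mathcal H_t]$ and $V_t=\mathbb E|z-\mu_t|^2$. Then, for $1\le k\le r$ and integers $0=t_0\le\dots\le t_k=T$,*
$$C+2\mathbb E[R_T]\ge\frac{M^2}{V_T}+\sum_{j=1}^k(t_j-t_{j-1})V_{t_j},\qquad M=(1-2\varepsilon)(r-k+1), \tag{20}$$
*where $C$ depends only on $\kappa$ and $r$.*

*Proof.* Put $z_s=\chi(A_s)$. Let $\ell(\xi)$ be the likelihood of the history relative to the same policy run with zero mean reward, and let $\mathbb E_0$ denote expectation in that reference model. Then $\mathbb E_0\ell(\xi)=1$ for every $\xi$.

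For a history-dependent unit vector $e\in\mathbb R^r$, let $\partial$ denote differentiation in $\xi$ along $(-e\cdot\mu_T,e)$. This direction has norm at most $\sqrt2$. By (b), $\partial(e\cdot z)\ge1-2\varepsilon$. Also
$$I_e:=-\partial^2\log\ell=\sum_{s\le T}\phi(A_s)^2\big(e\cdot(z_s-\mu_T)\big)^2 .$$
With the history fixed, integration by parts in $\xi$ gives
$$(1-2\varepsilon)\int q\ell\le-\int e\cdot(z-\mu_T)\,\kappa\,(2\partial\kappa+\kappa\,\partial\log\ell)\,\ell,$$
$$\int(2\partial\kappa+\kappa\,\partial\log\ell)^2\ell=\int\big(4(\partial\kappa)^2-\partial^2q+I_eq\big)\ell .$$
The term $4(\partial\kappa)^2-\partial^2q$ is bounded by a fixed integrable function of $\xi$.

Choose an $\mathcal H_T$-measurable orthogonal projection $P$ of rank $r-k+1$ that annihilates $\mu_{t_j}-\mu_T$ for $1\le j<k$. Sum the first inequality over an orthonormal basis of its range, apply $\mathbb E_0$, and use the Cauchy–Schwarz inequality. This yields
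$$M^2\le V_T\Big(C+\sum_{s\le T}\mathbb E|P(z_s-\mu_T)|^2\Big).$$
For $t_{j-1}<s\le t_j$, the vector $z_s$ is $\mathcal H_{t_j}$-measurable. Hence, by (a),
$$\mathbb E|P(z_s-\mu_T)|^2\le\mathbb E|z_s-\mu_{t_j}|^2=\mathbb E|z_s-z|^2-V_{t_j}\le2\mathbb E\Delta_s-V_{t_j}.$$
Summing over $s$ proves (20). ∎

Taking $k=1$ in (20), we see that every sequence of policies in the model of Lemma 12 satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\sqrt T}\ge(1-2\varepsilon)r. \tag{21}$$

Now fix one policy for all horizons, and suppose $r\ge10$. Take $k=\lceil\sqrt r\rceil$, $s_j=(j/k)^4$ and $a_j=(s_j-s_{j-1})/\sqrt{s_j}$. Then
$$a:=\sum_{j=1}^ka_j=2-\sum_{j=1}^k\frac{(\sqrt{s_j}-\sqrt{s_{j-1}})^2}{\sqrt{s_j}}\ge2-\frac4k .$$
For real $T>0$, put $G(T)=\sqrt T\,V_{\lfloor T\rfloor}$. Apply (20) with $t_j=\lfloor s_jT\rfloor$. Since $V_t\le1$, rounding changes only the constant, and
$$\frac{C'+2\mathbb E[R_{\lfloor T\rfloor}]}{\sqrt T}\ge\frac{M^2}{G(T)}+\sum_ja_jG(s_jT).$$
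Integrate against $dT/T$ over $[1,N]$. After a change of variables in each term, the right side is at least
$$\int_1^{s_1N}\Big(\frac{M^2}{G}+aG\Big)\frac{dT}T\ge2M\sqrt a\,\log(s_1N).$$
Since $(r-k+1)\sqrt{2-4/k}\ge\sqrt2(r-3\sqrt r)$, we obtain
$$\liminf_{N\to\infty}\frac1{\log N}\int_1^N\frac{\mathbb E[R_{\lfloor T\rfloor}]}{\sqrt T}\,\frac{dT}T\ge(1-2\varepsilon)\sqrt2\,(r-3\sqrt r). \tag{22}$$
For $r\le9$ this inequality is trivial.

It remains to transfer (21) and (22) to the original prior. Take a countable continuous partition of unity $(\omega_i)$ on the separable metric space $\{f\in\mathcal O:r\ge1\}$, subordinate to the neighborhoods of Lemma 11. Let $r_i$ be the value of $r$ on the neighborhood $\mathcal U_i$ of $\omega_i$.

For each $i$, richness gives a decomposition $f=g_\zeta+\xi_0\phi+\sum_j\xi_j\phi\chi_j$ along the functions attached to $\mathcal U_i$. Condition on $\zeta$. The product of $\omega_i(f)$ and the conditional density of $\xi$ is continuous on the open set $\{\xi:f\in\mathcal U_i\}$. It therefore dominates functions $\kappa^2$, with $\kappa$ smooth and compactly supported in that set, whose integrals are arbitrarily close to its own. After normalizing $\kappa^2$, (21) gives
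$$\liminf_{T\to\infty}\frac{\mathbb E[\omega_i(f)R_T\mid\zeta]}{\sqrt T}\ge(1-2\varepsilon)\,r_i\,\mathbb E[\omega_i(f)\mid\zeta].$$
Apply Fatou's lemma to the expectation over $\zeta$ and to the sum over $i$, and let $\varepsilon\to0$. Every sequence of policies then satisfies $\liminf_T\mathbb E[R_T]/\sqrt T\ge\mathbb E[r]$, which completes the proof of (2).

The same argument applies to (22), because the logarithmic average is linear in the prior. Summing only over the indices with $r_i=j$, we obtain
$$\liminf_{N\to\infty}\frac1{\log N}\int_1^N\frac{\mathbb E[R_{\lfloor T\rfloor}1_{\{r=j\}}]}{\sqrt T}\,\frac{dT}T\ge\sqrt2\,(j-3\sqrt j)\,\mathbb P(r=j).$$
Summing over $j$ proves (3). For Thompson sampling, the left side equals $c_j\,\mathbb P(r=j)$ by Theorem 2. Taking the squared exponential prior on $[0,1]^j$ gives $c_j\ge\sqrt2(j-3\sqrt j)$. ∎

## References

[1] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, vol. 25, 1933.

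[2] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Mathematics of Operations Research*, vol. 39, 2014.

[3] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[4] S. Iwazaki, "Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization," *NeurIPS*, 2025.

[5] S. Takeno and S. Iwazaki, "On regret bounds of Thompson sampling for Bayesian optimization," arXiv:2603.09276, 2026.

[6] J. Scarlett, "Tight regret bounds for Bayesian optimization in one dimension," *ICML*, 2018.

[7] C. Kalkanlı and A. Özgür, "Asymptotic convergence of Thompson sampling," arXiv:2011.03917, 2020.

[8] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, vol. 15, 1987.

[9] X. Kuang and S. Wager, "Weak signal asymptotics for sequentially randomized experiments," *Management Science*, vol. 70, 2024.

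[10] L. Fan and P. W. Glynn, "Diffusion approximations for Thompson sampling," arXiv:2105.09232, 2021.

[11] Q. Han, "Thompson sampling: Precise arm-pull dynamics and adaptive inference," arXiv:2601.21131, 2026.

[12] W. Fan, K. Tan, and Y. Wei, "Statistical inference under adaptive sampling with LinUCB," arXiv:2512.00222, 2025.

[13] P. Singhvi, Y. Zou, and A. Bhattacharjee, "Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits," arXiv:2609.28718, 2026.

[14] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[15] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *Journal of Machine Learning Research*, vol. 12, 2011.

[16] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.

[17] K. Ichihara and H. Kunita, "A classification of the second order degenerate elliptic operators and its probabilistic characterization," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 30, 1974.

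[18] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proceedings of the Sixth Berkeley Symposium*, vol. 3, 1972.

[19] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[20] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Annals of Mathematical Statistics*, vol. 23, 1952.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[22] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Mathematics of Operations Research*, vol. 35, 2010.

[23] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Operations Research*, vol. 62, 2014.
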